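# Planning Without Control: The Complexity of Exactly Optimal Sequential Hypothesis Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Wald's sequential decision problem, one of finitely many hypotheses is true, independent and identically distributed observations can be bought at a fixed price, and the only decisions are when to stop and which hypothesis to name. It is a partially-observable Markov decision process with no dynamics and no control. We study its exact solution for finite alphabets, rational data and zero-one loss.

Suppose first that the horizon is given in unary and the alphabet is part of the input. For two hypotheses, computing the optimal value is polynom-time equivalent to #P. For three hypotheses, deciding whether to buy the first observation is PSPACE-complete. With an infinite horizon, there is one fixed instance, with fifteen hypotheses, for which no optimal test is computable. These results concern exact optimality. They do not give hardness at inverse-polynomial accuracy.

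## 1 Introduction

Mundhenk, Goldsmith, Lusena and Allender [17] set out to identify the features that make Markov decision processes hard to solve. Among their flat models, the hardest combination is partial observability with history-dependent policies. There the policy existence problem is PSPACE-complete [17, Theorem 6.6], by a variant of a reduction of Papadimitriou and Tsitsiklis [18]. That reduction uses three more resources: the controller's actions steer the process, the hidden state moves through a formula, and the number of hidden states grows with the input.

We show that all three can be removed at once. What remains is the oldest partially-observable Markov decision process (POMDP), the sequential testing problem of Wald [22]. A hidden hypothesis is drawn once and never changes. A statistician buys independent samples from it, stops at a time of her choosing, and tries to name it.

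For two hypotheses, the optimal test compares a likelihood ratio with two thresholds [23]. For more hypotheses, Arrow, Blackwell and Girshick [2] gave a dynamic programming equation and showed that the stopping regions are convex. No comparably simple optimal rule has been found, and the literature has largely turned to asymptotically optimal tests [4, 9, 13]. Our results give a reason for this. They are summarized in Table 1.

| Hypotheses | Horizon | Question | Result |
|---|---|---|---|
| 2 | unary | compute the optimal value | equivalent to #P (3.1, 3.2) |
| 3 | unary | should one take an observation? | PSPACE-complete (5.2) |
| 3 | infinite | should one take an observation? | PSPACE-hard (5.2) |
| 15, one fixed instance | infinite | carry out any optimal test | not computable (6.2) |

Table 1: Results for Wald's problem with zero-one loss. In the first three rows the alphabet is part of the input.

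In particular, with a finite horizon, two hypotheses always admit an optimal test given by a polynomial-size circuit. Three do not, unless PSPACE collapses to the class $\mathrm{NP}^{\mathrm{PP}}$ studied in [17] (Corollary 5.3).

The problem seems to lack everything a reduction needs. The posterior ignores the order of the observations, so there is no evident program counter. The controller cannot choose a truth value, so there is no evident existential quantifier. With three hypotheses, the whole computation must also fit on the boundary of a convex set in the plane.

We keep the posterior on a cubic curve and make the stopping region touch the curve at prescribed points. These points serve as program locations, and an observation that arrives out of order makes it optimal to stop. Data are stored in small displacements along the curve. A subroutine cancels the curvature, after which stopping decisions act as Boolean gates.

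To our knowledge, the earlier PSPACE-hardness and undecidability results use control or hidden dynamics.

- PSPACE-hardness is known when a static hidden parameter selects one of many *controlled* processes [19].
- Undecidability is known for infinite-horizon POMDPs [15], and for probabilistic automata of fixed dimension [7] or with commuting matrices [5]. In Wald's problem the corresponding matrices are diagonal.
- For hidden Markov models without control, Kiefer [12] showed that comparing a total variation distance with a threshold is undecidable.
- For product distributions, computing that distance is #P-complete [6]. Theorem 3.2 is a close relative of this result.
- Exact finite-horizon planning under full observability is EXP-complete for binary horizons [3].

Approximation schemes for stopping problems appear in [1, 8].

We use several standard devices: Sidon sets [10], two-rail logic [11], subset-sum encodings of quantified formulas [20], and the coding of counters by prime powers [16].

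Section 2 contains the definitions, and Section 3 treats two hypotheses. Section 4 proves the simulation lemma on which both main theorems rest. Section 5 applies it to three hypotheses, and Section 6 to the infinite horizon.

## 2 Definitions and Preliminaries

### 2.1 Complexity Classes

We use #P, PP, $\mathrm{NP}^{\mathrm{PP}}$ and PSPACE as in [17]. Oracles for #P and for PP have the same power in polynomial time. With either, one can add up exponentially many polynomial-time computable rationals that have a known common denominator of polynomial length. We write $a^+=\max(a,0)$.

### 2.2 Wald Problems

A *Wald problem* consists of

- a finite set of *hypotheses* and a finite *alphabet* $\mathcal O$,
- a distribution $P_\theta$ on $\mathcal O$ for each hypothesis $\theta$,
- a *prior* distribution on the hypotheses,
- a *cost* $c>0$ and a *horizon* $T\in\{1,2,\dots\}\cup\{\infty\}$.

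All probabilities and the cost are rationals written in binary. A finite horizon is written in unary.

A hypothesis $\theta$ is drawn from the prior, and observations are drawn independently from $P_\theta$. A *test* decides after each word of observations, possibly at random, whether to continue or to stop and name a hypothesis. It may take at most $T$ observations. Its *performance* is the probability of naming $\theta$, minus $c$ times the expected number of observations. This is one minus its Bayes risk under zero-one loss.

A test is *optimal* if it has maximal performance. It is *computable* if an algorithm, given a word, approximates the probabilities of its decisions to any requested accuracy.

### 2.3 Values and Gains

Let $q$ be a nonnegative vector indexed by the hypotheses, and put $|q|=\sum_\theta q_\theta$. For a word $u=o_1\cdots o_r$, let $q\circ u$ have coordinates $q_\theta P_\theta(o_1)\cdots P_\theta(o_r)$. Define

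$$V_0(q)=\max_\theta q_\theta,\qquad C_t(q)=-c|q|+\sum_{o\in\mathcal O}V_{t-1}(q\circ o),\qquad V_t=\max(V_0,C_t).$$

The *gain from continuing* is $G_t=C_t-V_0$.

We use the following standard facts [2]. Each $V_t$ is convex and positively homogeneous, and $V_0(q)\le V_t(q)\le|q|$. As $t$ grows, $V_t$ increases to a limit $V_\infty$, which satisfies the same equations with $\infty-1=\infty$.

If $q$ is the prior, optimal tests exist and have performance $V_T(q)$. Suppose an optimal test reaches a word $u$ of length $r<T$ with positive probability. Then it continues with probability one if $G_{T-r}(q\circ u)>0$, and it stops with probability one if $G_{T-r}(q\circ u)<0$.

The *continuation problem* asks whether $G_T(q)>0$ for the prior $q$. Equivalently, it asks whether some test does better than guessing at once. This is the history-dependent policy existence problem of [17], with a constant subtracted from the reward. By homogeneity, priors need not be normalized.

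## 3 Two Hypotheses

**Theorem 3.1** *A Wald problem with two hypotheses and finite horizon $T$ has an optimal test described by $2T$ rational thresholds of polynomial length. The thresholds and the optimal performance can be computed in polynomial time with a #P oracle.*

**Proof** Write $q=(1-\pi,\pi)$. By convexity, the set where $V_t=1-\pi$ is an interval $[0,a_t]$, and the set where $V_t=\pi$ is an interval $[b_t,1]$. With $t$ observations left, it is optimal to continue exactly when $a_t<\pi<b_t$.

The function $V_t$ is a maximum of affine functions of $\pi$, one for each deterministic test. Their coefficients have polynomial length. Each threshold is the crossing point of two of them, so it has polynomial length too.

Suppose the thresholds with indices below $t$ are known. For rational $\pi$, the number $C_t(q)$ is then a sum, over words of length at most $t$, of terms computable in polynomial time. A #P oracle evaluates it. Hence we can test membership in $[0,a_t]$ and in $[b_t,1]$. Binary search followed by a continued fraction expansion recovers $a_t$ and $b_t$ exactly. □

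**Theorem 3.2** *For two hypotheses and a finite horizon, computing the optimal performance is #P-hard under Turing reductions.*

**Proof** We count the perfect matchings of a bipartite graph with $m$ vertices on each side [21]. Assign distinct primes to the vertices, and let $\Lambda$ be the product of all of them. For an edge $e$, let $\lambda_e$ be the product of the primes at its ends.

Make each edge a symbol, with $P_0(e)=w$ and $P_1(e)=w\lambda_e$, where $w=1/(1+\sum_e\lambda_e)$. Each hypothesis puts its remaining probability on a symbol of its own. Let $T=m$.

If the cost were zero, it would be optimal to take all $m$ observations. We would then have

$$V_m(y,1)=(\text{an affine function of }y)+w^m\sum_{e_1,\dots,e_m}(\lambda_{e_1}\cdots\lambda_{e_m}-y)^+ .$$

The second difference at $y=\Lambda-1,\Lambda,\Lambda+1$ is $w^m$ times the number of edge sequences with product $\Lambda$. That number is $m!$ times the number of perfect matchings.

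A positive cost changes $V_m(y,1)$ by at most $cm(y+1)$. So a sufficiently small cost, of polynomial length, still lets us recover the count by rounding. □

## 4 Running a Program on Independent Observations

### 4.1 Programs

For $n\ge1$ and $0\le s\le n$, put

$$b_s=(2n+1)s^2+s,\qquad \eta=\frac1{100(n+9)(b_n+1)},\qquad \varepsilon=\frac{\eta^2}{10},\qquad x_s=(1+\eta)^{b_s}.$$

Thus $1=x_0<x_1<\dots<x_n<e^{0.001}$. The numbers $b_s$ form a Sidon set: the sum $b_i+b_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $i,j$.

A *program* consists of the following rational data.

- A directed multigraph on $\{1,\dots,n\}$ without loops, with edge set $E$ and an initial vertex $s_*$.
- For each edge, a *weight* $w_e>0$ and a *shift* $d_e$, where $\sum_e w_e\le1/32$ and $|d_e|\le\varepsilon$.
- For each vertex, numbers $A_s$ and $B_s$ of absolute value at most $\varepsilon$.
- Some number $\ell\ge0$ of *registers*. Register $i$ has a sign $\sigma_i=\pm1$, an initial value $R_i>0$, and multipliers $0<m_{i,e}\le w_e$. We require $\sum_iR_i\le\varepsilon$.

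For a word $u=e_1\cdots e_r$ over $E$, let

$$w(u)=\prod_j w_{e_j},\qquad 1+v(u)=\prod_j(1+d_{e_j}),\qquad R_i(u)=R_i\prod_j m_{i,e_j}.$$

Notice that $\sum_iR_i(u)\le\varepsilon w(u)$.

A word is a *path* if it is a walk in the graph starting at $s_*$. Its last vertex is $s(u)$. We require that $|v(u)|\le\varepsilon$ for every path. The *reward* of a path is

$$g(u)=w(u)\,f_{s(u)}(v(u))+\sum_i\sigma_iR_i(u),$$

where

$$f_s(v)=A_s+B_s\left(v+v^2+v^3/3\right)-x_s\left(3v^2+v^3\right).$$

### 4.2 The Simulation Lemma

The edges of a program will be symbols of a Wald problem, so they can be observed in any order. The lemma says that only the paths contribute to the gain.

**Lemma 4.1** *Given a program with $\ell$ registers, one can construct in polynomial time a Wald problem with $3+\ell$ hypotheses, cost $1/4$, an alphabet containing $E$, and an unnormalized prior $q$, with the following properties. Every word over $E$ has positive probability. Put $\Gamma_0(u)=0$ and $\Gamma_t(u)=4G_t(q\circ u)$ for $t\ge1$. Then for every path $u$ and every $1\le t\le\infty$,*

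$$\Gamma_t(u)=g(u)+\sum_{e:\ ue\text{ is a path}}\Gamma_{t-1}(ue)^+ .\tag{1}$$

**Proof** *Step 1: an envelope of lines.* Let $\psi(x)=2-3x+x^3$ and $A_0=B_0=0$. For $0\le s\le n$, define

$$L_s(y)=\psi(x_s)+(1-x_s^{-2})(y-x_s^3)+A_s+\frac{B_s}{3}\left(\frac{y}{x_s^3}-1\right).$$

Then $L_0=0$, and expansion gives

$$L_s(x^3)-\psi(x)=f_s(x/x_s-1).$$

Put $h=\max_sL_s$ and $f(x)=h(x^3)-\psi(x)=\max_sf_s(x/x_s-1)$.

Let $x\in[0.99,1.02]$. With $v=x/x_s-1$, we have $f_s(v)\le2\varepsilon-2.9v^2$. This has three consequences for such $x$.

(a) $f(x)\le2\varepsilon$.

(b) Suppose $x=(1+\eta)^b(1+v')$, where $b\ne b_s$ is an integer and $|v'|\le3\varepsilon$. Then $|x/x_s-1|\ge\eta/2$, so $f_s(x/x_s-1)\le-\eta^2/2$.

(c) If $x=x_s(1+v)$ with $|v|\le\varepsilon$, then $f(x)=f_s(v)$. Indeed $f_s(v)\ge-3\varepsilon>-\eta^2/2$, and (b) applies to every other index.

For $s\ge1$, the slope of $L_s$ lies in $(0,0.01)$. Also $-0.01<L_s(1)<0$, where the second inequality is (b) with $x=1$. So $h$ vanishes on $[0,1]$, and we can compute a representation

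$$h(y)=\sum_{j}\gamma_j(y-y_j)^+,\qquad\gamma_j>0,\quad y_j>1,$$

with at most $n$ terms. Comparing with the steepest $L_s$ for large $y$ gives $\sum_j\gamma_j\le0.01$ and $\sum_j\gamma_jy_j\le0.02$.

*Step 2: the Wald problem.* There are hypotheses $0,1,2$, and one further hypothesis for each register. Hypothesis 1 and the registers with $\sigma_i=1$ are called *positive*. The others are *negative*. There are three kinds of symbols.

- For an edge $e$ from $s$ to $s'$, let $\lambda_e=(1+d_e)x_{s'}/x_s$. The symbol $e$ has probabilities $w_e$, $w_e\lambda_e$ and $w_e\lambda_e^3$ under hypotheses 0, 1 and 2. It has probability $m_{i,e}$ under register $i$.
- For each $j$ there is a symbol $\sharp_j$. It has probability $\gamma_jy_j/8$ under hypothesis 0, probability $\gamma_j/4$ under hypothesis 2, and probability zero otherwise.
- The remaining probability $\rho_\theta$ of hypothesis $\theta$ is at least $7/8$. All negative hypotheses put it on a common symbol $\bot$. Each positive hypothesis puts it on a private symbol.

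Let $\mu=3/(4\rho_1-1)\in[1,1.2]$. The prior gives hypotheses $0,1,2$ the masses $2$, $\mu x_{s_*}$ and $x_{s_*}^3$. A negative register $i$ gets mass $R_i$. A positive register $i$, with remaining probability $\rho$, gets mass $R_i/(4\rho-1)$.

For a word $u=e_1\cdots e_r$ over $E$, put $x(u)=x_{s_*}\prod_j\lambda_{e_j}$. The first three coordinates of $q\circ u$ are

$$w(u)\cdot\left(2,\ \mu x(u),\ x(u)^3\right),$$

and the others add up to at most $\varepsilon w(u)$. If $u$ is a path, then $x(u)=x_{s(u)}(1+v(u))$.

*Step 3: the recursion over all words.* After a symbol outside $E$, it is optimal to stop. For a private symbol this is clear, since the hypothesis is then known. After $\bot$ or $\sharp_j$, only negative hypotheses remain. For any vector $p$ supported on those,

$$\sum_oV_0(p\circ o)\le V_0(p\circ\bot)+\sum_{o\ne\bot}|p\circ o|\le V_0(p)+|p|/8 .$$

The cost is $1/4$, so $V_t(p)=V_0(p)$ for all $t$, by induction.

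For every word $u$ over $E$, define

$$U_t(u)=4\left(V_t(q\circ u)-(q\circ u)_0\right)\ge0 .$$

Call $u$ *near* if it is a path followed by at most $n+8$ edges. For a path, $|\ln x(u)|\le\eta(b_n+1)$, and each further edge changes $\ln x(u)$ by at most this amount. So a near word has $x(u)\in[0.99,1.02]$.

Let $u$ be near. Hypothesis 0 has the largest coordinate both in $q\circ u$ and in $q\circ u\bot$. Therefore $U_t(u)=\Gamma_t(u)^+$. From $V_t(p)\le|p|$ we also get

$$U_t(u)\le10\,w(u).\tag{2}$$

Write $p=q\circ u$, and subtract $p_0=\sum_oP_0(o)p_0$ from $C_t(p)$ one symbol at a time. The symbol $\bot$ contributes nothing, and we obtain

$$\Gamma_t(u)=-|p|+4\sum_{\theta\text{ positive}}\rho_\theta p_\theta+4\sum_j\left(P_2(\sharp_j)p_2-P_0(\sharp_j)p_0\right)^++\sum_{e\in E}U_{t-1}(ue).$$

By the choice of the prior, the first two terms add up to $-w(u)\psi(x(u))+\sum_i\sigma_iR_i(u)$. The third is $w(u)h(x(u)^3)$. Hence, for near $u$ and $t\ge1$,

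$$\Gamma_t(u)=w(u)f(x(u))+\sum_i\sigma_iR_i(u)+\sum_{e\in E}U_{t-1}(ue).\tag{3}$$

If $u$ is a path, then (c) shows that the first two terms of (3) add up to $g(u)$.

*Step 4: leaving the paths.* It remains to show that $U_t(ue)=0$ whenever $u$ is a path and $ue$ is not. Let $u$ end at $s$, and let $e$ lead from $s'\ne s$ to $s''\ne s'$. Then

$$x(ue)=(1+\eta)^b(1+v(ue)),\qquad b=b_s+b_{s''}-b_{s'},\qquad|v(ue)|\le3\varepsilon .$$

By the Sidon property, $b$ is none of $b_0,\dots,b_n$. So (b) gives $f(x(ue))\le-\eta^2/2$.

By (3) and (a), every near word $u'$ satisfies

$$U_t(u')\le3\varepsilon w(u')+\sum_{e'\in E}U_{t-1}(u'e')\qquad(t\ge1),$$

and $U_0(u')=0$. Start from (3) at $ue$. Apply this inequality until $n+7$ edges have been appended to $ue$, or the index $t$ has run out, and then use (2). The weights add up to at most $1/32$, so

$$\frac{\Gamma_t(ue)}{w(ue)}\le-\frac{\eta^2}2+\varepsilon+3\varepsilon\sum_{j\ge1}32^{-j}+10\cdot32^{-(n+7)} .$$

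Since $b_n+1\le5n^3$, the last term is at most $\eta^2/5$. The two middle terms add up to at most $2\varepsilon=\eta^2/5$. So $\Gamma_t(ue)<0$ for $t\ge1$, and $U_t(ue)=0$ for all $t$. Now (3) reduces to (1). □

## 5 Three Hypotheses

### 5.1 Quantifiers from Stopping Decisions

Equation (1) offers only sums and positive parts. We first show that these are enough for alternation.

A *network* is a directed acyclic multigraph with a root and a single sink. Each edge carries an integer $\delta_e$. The vertices other than the sink are *gates*, and each gate has a rational bias $\alpha_s$. For integers $z$, define

$$\varphi_{\rm sink}(z)=1-z^2,\qquad\varphi_s(z)=\alpha_s+\sum_{e:\,s\to s'}\varphi_{s'}(z+\delta_e)^+ .$$

**Lemma 5.1** *Given a quantified Boolean formula, one can construct in polynomial time a network such that $\varphi_{\rm root}(0)=1/2$ if the formula is true, and $\varphi_{\rm root}(0)=-1/2$ if it is false.*

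**Proof** Let the formula be $Q_1y_1\cdots Q_ky_k\,F(y_1,\dots,y_k)$, where $F$ is a circuit of NAND gates. For each NAND gate, with inputs $a$ and $a'$, introduce an output bit $o$, a slack bit $o'$, and the equation

$$a+a'+2o-o'-2=0 .$$

For any input bits this has exactly one solution in bits, and in that solution $o=\mathrm{NAND}(a,a')$. For $b\in\{0,1\}$, add the equation saying that the output of $F$, minus $b$, is zero.

All left sides lie in $[-3,3]$. If we multiply them by distinct powers of 4 and add, the sum vanishes only when each of them does. Call the new bits $y_{k+1},\dots,y_K$. We obtain one equation

$$\sum_{j\le K}a_jy_j=t_b,$$

in which only $t_b$ depends on $b$. Given $y_1,\dots,y_k$, it has one solution if $F(y_1,\dots,y_k)=b$, and none otherwise.

Write $\Phi_s=\varphi_s^+$. On integers, $\Phi_{\rm sink}$ is the indicator of $z=0$. Let $c_K$ be the sink. For $k\le j<K$, let $c_j$ have bias 0 and two edges to $c_{j+1}$, labelled $0$ and $a_{j+1}$. Let $(k,b)$ have bias 0 and one edge to $c_k$, labelled $-t_b$.

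We now add gates $(i,b)$ for $i=k-1,\dots,0$, maintaining the following property, which holds for $i=k$:

> $\Phi_{(i,b)}\left(\sum_{j\le i}a_jy_j\right)$ is 1 if the formula, with $y_1,\dots,y_i$ substituted, has value $b$. Otherwise it is 0.

For $z=\sum_{j\le i}a_jy_j$, put

$$X=\Phi_{(i+1,b)}(z),\qquad\bar X=\Phi_{(i+1,1-b)}(z)=1-X,\qquad Y=\Phi_{(i+1,b)}(z+a_{i+1}).$$

Depending on $Q_{i+1}$ and $b$, the value required at $(i,b)$ is one of

$$X\wedge Y=(X+Y-1)^+,\qquad X\vee Y=X+(\bar X+Y-1)^+ .$$

The first takes one gate and the second takes two. Finally, the root has bias $-1/2$ and one edge to $(0,1)$, labelled 0. □

### 5.2 Cancelling the Curvature

A program can store the integer $z$ in the shift $v$. The term $-3x_sv^2$ in its reward then supplies the quadratic needed at the sink. The same term appears at every gate, however, where it would overwhelm the Boolean values. We cancel it with a parabola assembled from exponentially many stopping decisions.

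**Theorem 5.2** *For three hypotheses and cost $1/4$, the continuation problem with finite horizon is PSPACE-complete. With infinite horizon it is PSPACE-hard.*

**Proof** For a finite horizon, evaluate the recursion of Section 2.3 depth first. Its depth is $T$, and all numbers have a common denominator of polynomial length. So the problem is in PSPACE.

For hardness, take the network of Lemma 5.1. Choose $m$ of polynomial size so that $Z=2^{m-1}\ge\sum_e|\delta_e|$. Add vertices $r_0,\dots,r_m$. For $j\ge1$, give $r_j$ two edges to $r_{j-1}$, labelled $0$ and $-2^{j-1}$. Give every gate one new edge to $r_m$, labelled $Z$.

Let the resulting acyclic graph have $n$ vertices and edge set $E$. Put $w=1/(32|E|)$ and $\kappa_s=3x_s$. Rank the vertices of the original network so that the sink has rank 0 and every edge decreases the rank. Let $\beta_s=\kappa_{\rm sink}w^{\mathrm{rank}(s)}$.

We define a program without registers, starting at the root, in terms of a small parameter $\xi>0$. An edge labelled $\delta_e$ has shift $\xi^2\delta_e$. The weights are as follows.

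- A network edge from $s$ to $s'$ has weight $\beta_s/\beta_{s'}\le w$.
- An edge from $r_j$ to $r_{j-1}$ has weight $w$.
- The edge from a gate $s$ to $r_m$ has weight $2\kappa_s\xi/w^m$.

The numbers at the vertices are:

| Vertex | $A_s$ | $B_s$ |
|---|---|---|
| $r_0$ | $0$ | $\xi$ |
| $r_j$, $j\ge1$ | $0$ | $0$ |
| sink | $\xi^4\kappa_s$ | $0$ |
| gate | $\xi^4\left(\beta_s\alpha_s-\kappa_sZ(Z+1)\right)$ | $-\xi^2\kappa_s(2Z+1)$ |

In the rest of the proof, $O(\cdot)$ hides factors that do not depend on $\xi$ and are at most exponential in a fixed polynomial of the input length.

For a path $u$, let $z$ be the sum of its labels. Then $v(u)=\xi^2z+O(\xi^4)$. So the conditions on a program hold once $\xi$ is exponentially small.

Apply Lemma 4.1 with any horizon $T\ge n$, finite or infinite. Every path has fewer than $n$ edges. So for a path $u$ of length $r$, the number $H(u)=\Gamma_{T-r}(u)/w(u)$ satisfies

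$$H(u)=f_{s(u)}(v(u))+\sum_{e:\ ue\text{ is a path}}w_eH(ue)^+ .$$

If $u$ ends at $r_0$, then $H(u)=\xi^3z+O(\xi^4)$. At the other vertices $r_j$, the term $f_{s(u)}(v(u))$ is $O(\xi^4)$. By induction on $j$, a path ending at $r_j$ has

$$H(u)^+=\xi^3w^j\sum_{i=0}^{2^j-1}(z-i)^++O(\xi^4).$$

For $j=m$ and an integer $0\le z\le2^m$, the sum is exactly $z(z+1)/2$.

Now let $u$ end at a gate $s$, so that $|z|\le Z$. The edge to $r_m$ contributes

$$\xi^4\kappa_s(z+Z)(z+Z+1)+O(\xi^5)$$

to $H(u)$, while

$$f_s(v(u))=\xi^4\left(\beta_s\alpha_s-\kappa_sZ(Z+1)-\kappa_s(2Z+1)z-\kappa_sz^2\right)+O(\xi^6).$$

These two quantities add up to $\xi^4\beta_s\alpha_s+O(\xi^5)$.

At the sink, $H(u)=\xi^4\beta_{\rm sink}(1-z^2)+O(\xi^6)$. The positive part is 1-Lipschitz and the weights add up to less than one. Induction on the rank therefore gives

$$H(u)=\xi^4\beta_s\varphi_s(z)+O(\xi^5)$$

for every path ending at a network vertex $s$.

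For the empty path, this says

$$4G_T(q)=\pm\tfrac12\xi^4\beta_{\rm root}+O(\xi^5),$$

with the plus sign exactly when the formula is true. Since $\beta_{\rm root}\ge w^n$, we may take $\xi=2^{-p}$ for a sufficiently large polynomial $p$ in the input length. Then $G_T(q)>0$ if and only if the formula is true. □

In this reduction, $|G_T(q)|$ is at least $2^{-\mathrm{poly}}$. Mixing each $P_\theta$ with the uniform distribution, with weight $\nu$, changes the performance of any test by at most $\nu T(1+cT)$. So the finite-horizon result also holds when every symbol is required to have positive probability under every hypothesis.

**Corollary 5.3** *Suppose every finite-horizon Wald problem with three hypotheses has an optimal deterministic test computed by a circuit of size polynomial in the length of the problem. Then $\mathrm{PSPACE}=\mathrm{NP}^{\mathrm{PP}}$.*

**Proof** Guess the circuit, compute its performance with a #P oracle, and accept if the performance exceeds $V_0(q)$. This puts the PSPACE-complete problem of Theorem 5.2 in $\mathrm{NP}^{\mathrm{PP}}$. □

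## 6 The Infinite Horizon

An undecidable continuation problem would not by itself rule out a computable optimal test. If continuing were always at least as good as stopping on the hard inputs, a test could simply continue. We therefore make continuing strictly better when a machine accepts, and strictly worse when it rejects.

### 6.1 Rewards from Registers

A *monomial* is a map $M$ from words over $E$ to the positive rationals with $M(uu')=M(u)M(u')$.

**Lemma 6.1** *Take a directed multigraph without loops, with an initial vertex. Let $M_1,\dots,M_j$ be monomials with $M_i(e)\le1/(96|E|)$ for all edges $e$. Let $a_{i,s}$ be rationals indexed by monomials and vertices. Then for some rational $\zeta>0$ there is a program on this graph, with $2j$ registers, whose reward on every path is*

$$g(u)=\zeta\sum_ia_{i,s(u)}M_i(u).$$

**Proof** Let all weights be $1/(32|E|)$. Let all shifts, all $A_s$ and all $B_s$ be zero, so that only the registers contribute to the reward. Choose an integer $K>\max|a_{i,s}|$.

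For each $i$, take a negative register with initial value $2K\zeta$ and multipliers $M_i(e)$. Take also a positive register with initial value $(2K+a_{i,s_*})\zeta$. On an edge $e$ from $s$ to $s'$, its multiplier is

$$M_i(e)\,\frac{2K+a_{i,s'}}{2K+a_{i,s}}\le3M_i(e)\le w_e .$$

Along a path the fractions telescope, so the two registers differ by $\zeta a_{i,s(u)}M_i(u)$. For small $\zeta$, the initial values add up to at most $\varepsilon$. □

### 6.2 An Instance With No Computable Optimal Test

**Theorem 6.2** *There is a Wald problem with fifteen hypotheses, a finite alphabet, rational data, cost $1/4$ and infinite horizon, such that no optimal test is computable. For the same distributions, the continuation problem is undecidable as a function of the prior.*

**Proof** *The machine.* Take two recursively enumerable sets that are recursively inseparable, and a counter machine that accepts the inputs in the first and rejects those in the second. Following Minsky [16], store its counters as exponents of primes in one integer $N\ge1$. Let $m$ be the product of these primes.

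The machine then has the following form. For each non-halting state $p$ and each $r\in\{1,\dots,m\}$, there are a next state $p'$ and a positive rational $\mu$. When $N\equiv r\pmod m$, the number $\mu N$ is an integer and the machine moves from $(p,N)$ to $(p',\mu N)$. In particular $\mu r$ and $\mu m$ are positive integers. The set $\mathrm{Acc}$ of accepted initial values $N$ and the set $\mathrm{Rej}$ of rejected ones are recursively inseparable.

*The graph.* We simulate a step by moving $N$ between two integer counters $X_0$ and $X_1$, both initially zero. Each edge changes the counters by fixed amounts. It also carries two positive integers, a *debit* and a *credit*.

The vertices are two *loading* vertices, a *fork*, the *checkpoints* $(p,\pi)$, and the *transfer* vertices $(p,\pi,r,i)$ for non-halting $p$. Here $\pi,i\in\{0,1\}$. The initial vertex is a loading vertex.

- Each loading vertex has an edge to the other and an edge to the fork. These edges add 1 to $X_0$, and have debit 1 and credit 2.
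- The fork has one edge, to $(\mathrm{start},0)$. It changes no counter, and has debit 1 and credit 1.
- Let $p$ be non-halting, and let $r$ give the next state $p'$ and the multiplier $\mu$. From $(p,\pi)$ there are edges to $(p,\pi,r,0)$ and to $(p',1-\pi)$, with debit $r$ and credit $\mu r$. From $(p,\pi,r,i)$ there are edges to $(p,\pi,r,1-i)$ and to $(p',1-\pi)$, with debit $m$ and credit $\mu m$. Each of these edges subtracts its debit from $X_\pi$ and adds its credit to $X_{1-\pi}$.

No edge is a loop. Let $D$ and $I$ be the total debit and the total credit of a word. Then $I-D=X_0+X_1$.

*The rewards.* For a small rational $\tau>0$, use the six monomials

$$\tau^D,\qquad\tau^I,\qquad\tau^D2^{X_0},\qquad\tau^D2^{-X_0},\qquad\tau^D2^{X_1},\qquad\tau^D2^{-X_1}.$$

Every debit and every credit is at least 1, so Lemma 6.1 applies when $\tau$ is small enough. Choose the coefficients so that $g(u)/\zeta$ is as follows, where $X=X_{1-\pi}$ and $\Pi=16\tau^D(2^X+2^{-X}-2)$.

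| Last vertex of $u$ | $g(u)/\zeta$ |
|---|---|
| loading | $\tau^D$ |
| fork | $-\tau^{D+1}$ |
| transfer | $0$ |
| $(p,\pi)$, $p$ non-halting | $\tau^D-\tau^I-\Pi$ |
| $(\mathrm{accept},\pi)$ | $2\tau^D-\Pi$ |
| $(\mathrm{reject},\pi)$ | $-\Pi$ |

Lemma 4.1 turns this program into a Wald problem with $3+12=15$ hypotheses. Write $W(u)=\Gamma_\infty(u)/\zeta$.

*Wrong guesses contribute nothing.* Every path has $g(u)\le2\zeta\tau^D$, and $\sum_e\tau^{\mathrm{debit}(e)}\le1/2$. Induction on $t$ in (1), followed by passage to the limit, gives

$$W(u)^+\le4\tau^D.\tag{4}$$

At a checkpoint with $X\ne0$, we have $\Pi\ge8\tau^D$. There $W(u)\le(2-8+2)\tau^D<0$.

*One step of the machine.* Let $u$ end at a non-halting checkpoint $(p,\pi)$, with $X_{1-\pi}=0$ and $X_\pi=N\ge1$. An extension of $u$ to the next checkpoint is determined by the residue $r$ and by the number $k\ge0$ of edges after the first. On arrival, the tested counter equals $N-r-km$.

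So exactly one extension $u'$ passes the test. It represents the next configuration of the machine, and its total debit is $D(u)+N=I(u)$.

Unroll (1) through the transfer vertices. Their rewards are zero, and the failed tests contribute zero. By (4), the contribution of the extensions that are still at transfer vertices tends to zero. Hence

$$W(u)=\tau^{D(u)}-\tau^{D(u')}+W(u')^+ .\tag{5}$$

*The decision at the fork.* For $N\ge1$, let $h_N$ be the unique path of length $N$ to the fork. It has $X_0=D=N$. Let $u_0,u_1,\dots$ be its extensions that represent the successive configurations of the machine on input $N$. Thus $D(u_0)=N+1$.

By (5) and the table, every $W(u_j)$ is nonnegative, and (5) telescopes. If the machine halts at step $j$, then $W(u_j)$ is $2\tau^{D(u_j)}$ or $0$. If it runs forever, then $W(u_j)\to0$ by (4). Since $W(h_N)=-\tau^{N+1}+W(u_0)$, we obtain

$$W(h_N)=\begin{cases}\phantom{-}\tau^{D(u_j)}&\text{if the machine accepts at step }j,\\-\tau^{D(u_j)}&\text{if it rejects at step }j,\\\phantom{-}0&\text{if it does not halt.}\end{cases}$$

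Every proper prefix of $h_N$ ends at a loading vertex, where the gain is positive. So every optimal test reaches $h_N$ with positive probability. There it continues with probability one if $N\in\mathrm{Acc}$, and with probability zero if $N\in\mathrm{Rej}$. Computing this probability to within $1/3$ would separate the two sets. Hence no optimal test is computable.

Finally, the continuation problem with prior $q\circ h_N$ has a positive answer exactly when $N\in\mathrm{Acc}$. So it is undecidable. □

## 7 Discussion and Open Questions

The exact finite-horizon problem for POMDPs is already PSPACE-complete when the hidden state is one of three constants and the controller can only watch or stop. Thus restricting the dynamics, the influence of the controller and the number of hidden states, even all at once, does not make exact planning tractable. For finite horizons, the step from two hypotheses to three is a real increase in complexity, unless $\mathrm{P}^{\mathrm{PP}}=\mathrm{PSPACE}$.

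Two limits of these results should be kept in mind. First, the gains in our constructions are very small. For a fixed number of hypotheses and a finite horizon, a grid on the posteriors approximates the value to inverse-polynomial accuracy in polynomial time (see [14]). Second, Theorem 5.2 needs a growing alphabet. For a fixed alphabet and a unary horizon, there are only polynomially many vectors of symbol counts, and dynamic programming solves the problem exactly.

Several questions about the infinite horizon remain open. We have not tried to minimize the number fifteen, and we do not know whether three hypotheses suffice for undecidability. We also do not know whether the continuation problem is decidable for two. Finally, Theorem 6.2 uses symbols that are impossible under some hypotheses. Does it remain true when all the distributions have full support?
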